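# An Analysis of the Distortion of Batch Neural Gas

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural gas is a rank-based relaxation of $k$-means that has long been reported to reach lower quantization error in fewer iterations. Existing theory for the batch algorithm shows that it stops, but does not bound this error. We determine the error in the limit of a large number $N$ of codewords, for smooth positive densities on the $d$-dimensional torus. To leading order it depends on the neighborhood ranges $\lambda_t$ only through $\sum_t(\lambda_t/N)^{2/d}$. Suitable schedules bring it within a factor $\Gamma(2+2/d)+\delta$ of the optimum, from any smooth positive initial density. For $d\ge2$ this takes a number of passes and of training points that is independent of $N$. For $d\ge3$ the same factor holds for geometric annealing down to a polylogarithmic range. From the same start, Lloyd's algorithm can remain worse by an arbitrarily large factor for polynomially many passes.

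## 1 Introduction

Vector quantization is a basic step in clustering, compression and prototype-based learning. One looks for $N$ codewords that minimize the distortion, which is the mean squared distance from a data point to its nearest codeword. The standard method is the $k$-means iteration of Lloyd (1982), in which a data point pulls only on its nearest codeword. In neural gas it pulls on all of them, with weight $e^{-k/\lambda}$ on the codeword of rank $k$, and the range $\lambda$ is lowered during training.

Martinetz et al. (1993) argued from simulations that neural gas converges quickly and to a lower distortion than $k$-means. They showed that it descends a cost function, and obtained by a formal expansion that the codewords should settle at a density proportional to $p^{d/(d+2)}$, where $p$ is the data density. Villmann and Claussen (2006) carried out such expansions for modified learning rules. Cottrell et al. (2006) introduced the batch algorithm and proved that it stops after finitely many passes. They observed that it needs few passes and is insensitive to initialization. Witoelar et al. (2007) studied the learning dynamics in model situations by methods of statistical physics. For the $k$-means gradient flow, Caglioti et al. (2015, 2018) obtained continuum descriptions in one dimension and near the hexagonal lattice, and Iacobelli et al. (2019) analyzed the associated diffusion equation.

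These results leave the original claim open: we know of no published bound on the distortion that neural gas attains, or on the number of passes it needs. A law for the limiting density of the codewords would not supply one. If $N/K$ points are drawn from the optimal density and each is repeated $K$ times, the limiting density is still optimal, but the distortion is $K^{2/d}$ times that of $N$ independent points. Distortion is decided at the spacing between codewords, far below the scale on which the algorithm averages, and a pass does almost nothing to repair irregularities at that spacing.

This paper proves the claim for batch neural gas on the torus, in the limit of many codewords. We regard a pass as a map of the whole space, given by the drift of a Markov kernel whose bandwidth depends on location. We show that the composition of arbitrarily many such maps remains smooth, even though each takes a full, undamped step. A random initial codebook therefore remains a random codebook at the finest scale, while its density moves to the optimal one. This identifies the limiting distortion. We then prove lower bounds for Lloyd's algorithm that separate the two methods.

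## 2 The Framework

We first recall what is needed from quantization theory and describe a pass as a drift. We then give the assumptions and the main theorem.

Throughout, $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Functions, measures and codebooks on $\mathbb T$ are identified with their periodic extensions to $\mathbb R^d$. Balls $B(x,r)$ are open, and $V$ is the volume of the unit ball.

### 2.1 Relevant Quantization Theory

Let the data law $P$ have a smooth positive density $p$. The distortion of a codebook $W=(w_1,\dots,w_N)$ is
$$D(W)=\int_{\mathbb T}\operatorname{dist}(x,W)^2p(x)\,dx,$$
and $D_N^*$ is its minimum. For a positive probability density $\rho$ put
$$\mathcal E(\rho)=\Gamma(1+2/d)\,V^{-2/d}\int_{\mathbb T}p\,\rho^{-2/d}.$$
By Hölder's inequality, $\mathcal E$ is minimized by $\rho_*\propto p^{d/(d+2)}$. We write $\Gamma_d=\Gamma(2+2/d)$, so that $\Gamma_2=2$ and $\Gamma_d=1+O(1/d)$.

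The following are the classical random coding and sphere bounds (Zador, 1982; Graf and Luschgy, 2000; Cohort, 2004). The appendix gives short proofs in the form we use.

**Lemma 1.** *Let $\rho$ be a continuous positive probability density.*

1. *If $W_N$ is an i.i.d. sample of size $N$ from a density that converges uniformly to $\rho$, then $N^{2/d}D(W_N)\to\mathcal E(\rho)$ in mean square.*
2. *If the empirical measures of codebooks $W_N$ converge weakly to $\rho$, then $\liminf N^{2/d}D(W_N)\ge\mathcal E(\rho)/\Gamma_d$.*
3. $\liminf N^{2/d}D_N^*\ge\mathcal E(\rho_*)/\Gamma_d$.

### 2.2 Batch Neural Gas as a Drift

Let $Q$ be the empirical measure of the training set and $\nu$ that of the codebook. Seen from $x$, the rank of a point $y$ is the number $N\nu(B(x,|x-y|))$ of codewords closer to $x$ than $y$ is. Write the range as $\lambda=N\varepsilon^d$, and define
$$K(x,y)=\exp\big(-\varepsilon^{-d}\nu(B(x,|x-y|))\big),\qquad
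\Psi[\varepsilon,\nu,Q](y)=\frac{\int_{\mathbb R^d}x\,K(x,y)\,Q(dx)}{\int_{\mathbb R^d}K(x,y)\,Q(dx)}.\tag{1}$$
A pass of batch neural gas replaces every $w_i$ by $\Psi[\varepsilon,\nu,Q](w_i)$. This is the update of Cottrell et al. (2006) with periodic boundary conditions, under which all translates of the codewords and data take part. The integrals converge because a periodic measure with unit mass per cell gives mass of order $r^d$ to every ball of large radius $r$.

The displacement $\Psi(y)-y$ is the drift of the Markov kernel proportional to $K(x,y)Q(dx)$. If $\nu$ has a smooth density $\rho$, this kernel has bandwidth about $\varepsilon r(x)$, where $r=\rho^{-1/d}$. Ting et al. (2010) computed the drift of kernels with a location-dependent bandwidth, obtaining a multiple of $\varepsilon^2r^2(\nabla p/p+(d+2)\nabla r/r)$. The same calculation here, made in Lemma 6, gives $\varepsilon^2v[\rho]$, where
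$$v[\rho]=\kappa\,\rho^{-2/d}\,\nabla\log(\rho_*/\rho),\qquad \kappa=\Gamma_d/(dV^{2/d}).$$
Up to a positive factor depending on location, this is the formal drift of Martinetz et al. (1993).

### 2.3 The Limiting Equation

Transporting a density by its own drift gives
$$\partial_\tau\bar\rho=\mathcal L\bar\rho,\qquad \mathcal L\rho:=-\operatorname{div}(\rho\,v[\rho]).\tag{2}$$

**Lemma 2.** *For a smooth positive initial density, (2) has a smooth solution $\bar\rho_\tau$ for all $\tau\ge0$. It is bounded away from zero, and each of its derivatives is bounded, uniformly in $\tau$. Moreover $\mathcal E(\bar\rho_\tau)-\mathcal E(\rho_*)\le Ce^{-c\tau}$.*

*Proof.* As in Caglioti et al. (2015), divide by the stationary density. For $h=\bar\rho/\rho_*$ the equation reads
$$\rho_*\partial_\tau h=\kappa\operatorname{div}\big(\rho_*^{1-2/d}h^{-2/d}\nabla h\big).$$
The maximum principle keeps $h$ between its initial extremes, so the equation is uniformly parabolic. The Hölder and Schauder estimates for such equations give a global smooth solution, with the same bounds on every unit time interval (Ladyzhenskaya et al., 1968, Chapters III–V). Since $\int\rho_*(h-1)=0$, Poincaré's inequality gives
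$$\frac{d}{d\tau}\int\rho_*(h-1)^2\le-c\int|\nabla h|^2\le-c'\int\rho_*(h-1)^2 .$$
Finally, $\mathcal E$ is Lipschitz in $L^2$ on densities with a common positive lower bound. ∎

### 2.4 Assumptions

**Data and initialization.** The training set is an i.i.d. sample of size $n=n_N$ from $P$, and the same set is used in every pass. We allow $n=\infty$, meaning $Q=P$. The initial codewords are an independent i.i.d. sample from a smooth positive density $\rho_0$. The usual choices are $\rho_0=p$ and $\rho_0=1$.

**Schedules.** A schedule is a finite or infinite sequence $\varepsilon_0,\varepsilon_1,\ldots$ of positive numbers that does not depend on $N$. Pass $t$ uses the range $\lambda_t=N\varepsilon_t^d$, and $W_T$ is the codebook after $T$ passes. The *length* and *mesh* of the schedule are
$$\tau=\sum_t\varepsilon_t^2=\sum_t(\lambda_t/N)^{2/d},\qquad \bar\varepsilon=\max_t\varepsilon_t .$$

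**Notation.** The solution of (2) started at $\rho_0$ is $\bar\rho_\tau$. An unmarked norm $\|\cdot\|$ is that of $L^2(\mathbb T)$. We fix $s=2d+8$ and use the norm $\|f\|_s^2=\|f\|^2+\sum_{|\alpha|=s}\|\partial^\alpha f\|^2$ on the Sobolev space $H^s$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $n$.

### 2.5 Main Theorem

**Theorem 3.** *There is a constant $C_0$, depending only on $d,p,\rho_0$, with the following property. For every schedule with $\bar\varepsilon\le e^{-C_0(1+\tau)}$ there is a number $D_\infty$ satisfying*
$$|D_\infty-\mathcal E(\bar\rho_\tau)|\le\bar\varepsilon\,e^{C_0(1+\tau)}$$
*such that $N^{2/d}D(W_T)\to D_\infty$ in probability as $N\to\infty$, in each of the following cases.*

*(a) The schedule has a finite number $T$ of terms, and $n\to\infty$ at any rate.*

*(b) $d\ge3$, $n\ge N$, the schedule is $\varepsilon_t=\varepsilon_0\beta^t$ with $0<\beta<1$, and $T\to\infty$ subject to $\lambda_T\ge(\log N)^4$.*

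*Proof.* We first run the algorithm on densities and then return to finite codebooks. The estimates for the two steps are proved in the appendix.

Let $\Psi_t=\Psi[\varepsilon_t,\rho_t,P]$, and let $\rho_{t+1}$ be the image of $\rho_t$ under $\Psi_t$. By Lemma 2 we can choose $M$ so that $\bar\rho\ge2/M$ and $\|\bar\rho\|_{H^{s-1}}\le M/2$ at all times. We show by induction that
$$\rho_t\ge1/M,\qquad\|\rho_t\|_{H^{s-1}}\le M.\tag{3}$$
Suppose (3) holds up to pass $t$. The central estimate, Lemma 6, then shows that $\Psi_t$ is a diffeomorphism and that
$$\rho_{t+1}=\rho_t+\varepsilon_t^2\mathcal L\rho_t+O(\varepsilon_t^3)\ \text{ uniformly},\qquad
\|\rho_{t+1}\|_s\le(1+C\varepsilon_t^2)\|\rho_t\|_s.\tag{4}$$
The same holds for all earlier passes, so $\|\rho_{t+1}\|_s\le e^{C(1+\tau)}$.

Put $\tau_t=\sum_{j<t}\varepsilon_j^2$ and $f_t=\rho_t-\bar\rho_{\tau_t}$. The sequence $\bar\rho_{\tau_t}$ also satisfies the first relation in (4). Integration by parts gives
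$$\langle f_t,\mathcal L\rho_t-\mathcal L\bar\rho_{\tau_t}\rangle
=-\kappa\int\nabla f_t\cdot\big(\rho_t^{-2/d}\nabla f_t+O(|f_t|)\big)\le C\|f_t\|^2 .$$
Both $\mathcal L\rho_t$ and $\mathcal L\bar\rho_{\tau_t}$ are bounded. Hence $\|f_{t+1}\|^2\le(1+C\varepsilon_t^2)\|f_t\|^2+C\varepsilon_t^4$, and since $f_0=0$,
$$\|f_{t+1}\|\le\bar\varepsilon\,e^{C(1+\tau)}.\tag{5}$$
Interpolation between $L^2$ and $H^s$ gives $\|f_{t+1}\|_{H^{s-1}}\le\bar\varepsilon^{1/s}e^{C(1+\tau)}$. If $C_0$ is large, this and the Sobolev embedding imply (3) for $t+1$, which completes the induction.

In case (a) let $D_\infty=\mathcal E(\rho_T)$. In case (b), (4) shows that $\rho_t$ converges uniformly to some $\rho_\infty$, and we let $D_\infty=\mathcal E(\rho_\infty)$. The bound on $D_\infty$ follows from (3) and (5).

Convergence of the distortion in case (a) is Lemma 7. In case (b), Lemma 9 shows that with probability tending to one, each codeword of $W_T$ is within $o(N^{-1/d})$ of the corresponding point of an i.i.d. sample from $\rho_T$. Moving every codeword by at most $a$ changes $D^{1/2}$ by at most $a$, so Lemma 1 finishes the proof. ∎

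## 3 Application to Specific Schedules

We now apply the theorem to two schedules and compare them with the schedule of range zero.

### 3.1 Constant Range and Geometric Annealing

**Corollary 4.** *There is a constant $C$, depending only on $d,p,\rho_0$, such that for every $\delta\in(0,1/2)$ the bound*
$$D(W_T)\le(\Gamma_d+\delta)\,D_N^*\tag{6}$$
*holds with probability at least $1-\delta$ in each of the following settings.*

1. *A suitable constant schedule is run for $T\le\delta^{-C}$ passes, and $N$ and $n$ both exceed a threshold depending only on $\delta,d,p,\rho_0$.*
2. *$d\ge3$, $N$ is large, $n\ge N$, and a suitable geometric schedule is run up to the last $T$ with $\lambda_T\ge(\log N)^4$. Here $T\le\delta^{-C}\log N$.*

*Proof.* By Lemmas 1 and 2 and Theorem 3, it suffices to have length $\tau=C_1\log(1/\delta)$ and mesh at most $\delta^{C_2}$, with $C_1$ and then $C_2$ large. For the first schedule take $T=\lceil\tau\delta^{-2C_2}\rceil$ and $\varepsilon_t^2=\tau/T$. A single threshold serves for $N$ and $n$ because Theorem 3(a) holds whenever both tend to infinity. For the second take $\varepsilon_0=\delta^{C_2}$ and $1-\beta^2=\varepsilon_0^2/\tau$. ∎

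In the first setting the codebook may be arbitrarily larger than the training set. The distortion in (6) is nevertheless measured under $P$.

### 3.2 Lloyd's Algorithm

Lloyd's algorithm moves each codeword to the mean of the training points in its Voronoi cell, and leaves it in place if the cell is empty.

**Theorem 5.** *Run $T=T_N$ passes of Lloyd's algorithm under the assumptions on data and initialization in Section 2.4. If*
$$nT=o(N^{1+2/d})\qquad\text{or}\qquad T=o\big(N^{2/(d(d+2))}\big),$$
*then $N^{2/d}D(W_T)\ge\mathcal E(\rho_0)/\Gamma_d-o_P(1)$.*

*Proof.* We show that the average distance traveled by a codeword tends to zero in probability. The empirical measure of $W_T$ then converges to $\rho_0$, and Lemma 1 applies.

Let $\hat D_t$ be the training distortion after $t$ passes. It is nonincreasing, and $\mathbb E\hat D_0=O(N^{-2/d})$ by Lemma 1. Let $\Delta_{i,t}$ be the move of codeword $i$ in pass $t$. A codeword that moves has at least one training point in its cell, so
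$$\hat D_t-\hat D_{t+1}\ge\frac1n\sum_i|\Delta_{i,t}|^2 .$$
By Cauchy–Schwarz, $N^{-1}\sum_{i,t}|\Delta_{i,t}|\le(nT\hat D_0/N)^{1/2}$. This settles the first case, and also the second when $n\le N$.

For $n>N$ put $R=AN^{-2/(d(d+2))}$, with $A$ a large constant. Since $nR^d/\log N\to\infty$, Chernoff's bound on a grid shows that with probability tending to one every ball of radius $R/2$ has $Q$-mass at least $cR^d$. A point at distance more than $R$ from $W_t$ would then force $\hat D_0\ge\hat D_t\ge cA^{d+2}N^{-2/d}/4$. This has probability $O(A^{-d-2})$. Otherwise every move is at most $R$, and $TR\to0$. Now let $A\to\infty$. ∎

### 3.3 The Size of the Separation

The ratio $\mathcal E(\rho_0)/\mathcal E(\rho_*)$ can be arbitrarily large for both usual initializations. Let $p=a+(1-a)\varphi$, where $a$ is small and $\varphi$ is a smooth probability density supported in a ball of radius $\sqrt a$. Hölder's inequality gives $\int p^{d/(d+2)}\le Ca^{d/(d+2)}$, so $\mathcal E(\rho_*)\le Ca$. On the other hand $\mathcal E(p)\ge ca^{1-2/d}$ and $\mathcal E(1)\ge c$, with constants depending only on $d$.

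Thus, for any prescribed factor, there is a smooth density on which a fixed number of passes of neural gas beats $o(N^{2/(d(d+2))})$ passes of Lloyd's algorithm by that factor, as $N\to\infty$. This holds even if Lloyd's algorithm is given unlimited data.

## 4 Remarks and Discussion

### 4.1 Choosing a schedule

Two schedules of small mesh and equal length give nearly the same limiting distortion. A pass at range $\lambda$ contributes $(\lambda/N)^{2/d}$ to the length, so the early passes do almost all the work of allocating codewords. Our constants depend on $p$ and $\rho_0$. In particular, the rate in Lemma 2 involves a Poincaré constant and deteriorates when the data form well-separated clusters.

The factor $\Gamma_d$ is the gap between the random coding and sphere bounds. It could also be reached by estimating $p$ and sampling from the estimate of $\rho_*$. Our result is that the neural gas update reaches it unaided.

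### 4.2 Small ranges

Theorem 3 does not cover ranges between $0$ and $(\log N)^4$, where the algorithm begins to rearrange neighboring codewords. When $Q=P$, one may finish with any number of Lloyd passes, and (6) is preserved because these passes do not increase $D$. We do not know how much is gained by annealing gradually through the last ranges.

### 4.3 Boundaries

The use of the torus matters. Near the boundary of a domain, a pass pulls codewords inward by a distance of order $\varepsilon$, and later passes must refill the vacated layer. That process requires a separate analysis. So do an initial range comparable to $N$ without the smallness condition on the mesh, and an initial density that vanishes on part of the space.

## 5 Conclusions

We have identified the high-resolution distortion of batch neural gas for smooth periodic data. The schedule acts as a clock for a nonlinear diffusion, and the codebook remains close to a random sample from the solution. Consequently the algorithm comes within a factor $1+O(1/d)$ of the optimal distortion after a number of passes that does not grow with the codebook. Lloyd's algorithm needs polynomially many passes to change the limiting density of its codewords at all.

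## 6 Appendix

### 6.1 Main lemma

Controlling a nonlinear scheme through the $L^2$ stability of its linearization goes back to Strang (1964). Diffusive limits of transport by a smoothed velocity are studied by Lions and Mas-Gallic (2001) and Agazzi et al. (2026). What is specific to neural gas is the sum of squares in (11) and the normalization (12), which together make the full step stable.

**Lemma 6** (One pass applied to a density). *Let $\rho$ be a smooth probability density with $\rho\ge1/M$ and $\|\rho\|_{H^{s-1}}\le M$. Let $\Psi=\Psi[\varepsilon,\rho,P]=\mathrm{id}+u$, and let $\rho^+$ be the image of $\rho$ under $\Psi$. There are $c,C$, depending only on $d,p,M$, such that for $\varepsilon\le c$:*

1. *$\|u\|_{C^{s/2+1}}\le C\varepsilon^2$, and $\Psi$ is a diffeomorphism;*
2. *$\|\rho^+-\rho-\varepsilon^2\mathcal L\rho\|_\infty\le C\varepsilon^3$;*
3. $\|\rho^+\|_s\le(1+C\varepsilon^2)\|\rho\|_s$.

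*Proof.* The Sobolev embedding gives $\|\rho\|_{C^{s/2+2}}\le C$. Put $Y=\|\rho\|_s$, and note that $Y\ge1$.

**Ball averages.** Let $S_r=dVr^{d-1}$ be the area of the sphere of radius $r$. Define the commuting convolution operators
$$A_rf(x)=\int_{|z|<r}f(x+\varepsilon z)\,dz,\qquad
G_rf(x)=\varepsilon\nabla A_rf(x)=\int_{|z|=r}\frac zr\,f(x+\varepsilon z)\,dS(z).$$
On $L^2$ and $L^\infty$ their norms are at most $Vr^d$ and $S_r$. Put $\Lambda(f)^2=\int_1^2\|G_rf\|^2dr$. We claim that
$$\|G_rf\|\le C(1+r)^d\Lambda(f)\qquad(r>0).\tag{7}$$
At frequency $\xi$ the symbol of $G_r$ has modulus $r^{d-1}j(r\varepsilon|\xi|)$, where $j(t)=(2\pi)^{d/2}t^{1-d/2}|J_{d/2}(t)|$ and $J_{d/2}$ is the Bessel function. Let $m(t)=\min(t^2,t^{1-d})$. The asymptotics of $J_{d/2}$ at zero and infinity, and the fact that its zeros are isolated, give
$$j(t)^2\le Cm(t),\qquad \int_1^2j(rt)^2dr\ge c\,m(t).$$
Since $m(rt)\le\max(r^2,r^{1-d})m(t)$, Parseval's identity proves (7).

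From now on write $\Lambda^2=\sum_{|\alpha|=s}\Lambda(\partial^\alpha\rho)^2$. Then $\Lambda\le CY$.

**Derivatives of the drift.** Substituting $x=y+\varepsilon z$ in (1) gives $u(y)=\varepsilon\int z\,\pi(y,z)\,dz$. Here $\pi(y,\cdot)$ is the probability density proportional to $e^{\theta(y,\cdot)}$, with
$$\theta(y,z)=\log p(y+\varepsilon z)-A_{|z|}\rho(y+\varepsilon z).$$
At $\varepsilon=0$ the function $\theta$ is radial in $z$, and $\pi$ becomes
$$\pi_0(y,|z|)=\rho(y)e^{-V\rho(y)|z|^d}.$$
The $y$-derivatives of $\theta$ of order at most $s/2$ differ from their values at $\varepsilon=0$ by at most $C\varepsilon(1+|z|)^{d+1}$. Also $e^\theta\le Ce^{-c|z|^d}$ and $\int e^\theta dz\ge c$. In particular $|u|\le C\varepsilon^2$.

Let $1\le|\gamma|\le s+1$. Differentiating a mean under an exponential weight produces joint cumulants, so
$$\partial^\gamma u=\varepsilon\sum\operatorname{cum}_\pi\big(z,\partial^{\gamma_1}\theta,\dots,\partial^{\gamma_l}\theta\big).$$
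The sum is over partitions of the derivatives in $\gamma$ into blocks $\gamma_1,\dots,\gamma_l$. Let $\gamma_1$ be a largest block. The other blocks have order at most $s/2$.

By multilinearity, the corresponding term is $\varepsilon\int q(y,z)\,\partial^{\gamma_1}\theta(y,z)\,dz$, where $q$ is built from $\pi$ and the other blocks. At $\varepsilon=0$ those ingredients are radial, and the mean of $z$ times a radial function is zero. Expanding the cumulant into moments therefore gives
$$q(y,z)=z\,q_0(y,|z|)+\varepsilon q_1(y,z),\qquad|q_0|+|q_1|\le Ce^{-c|z|^d}.$$
When $l=1$, $q_0=\pi_0$.

Since $\int z\,q_0\,dz=0$, the part of the term that contains $\partial^{\gamma_1}\log p$ is uniformly $O(\varepsilon^2)$. With $f=\partial^{\gamma_1}\rho$, the remaining part is
$$-\varepsilon\int_0^\infty r\,q_0(y,r)\,G_rA_rf(y)\,dr-\varepsilon^2\int q_1(y,z)\,A_{|z|}f(y+\varepsilon z)\,dz.\tag{8}$$
There are three cases.

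- If $|\gamma_1|\le s-1$, use $G_rA_rf=\varepsilon A_r^2\nabla f$. Then (8) is $O(\varepsilon^2Y)$ in $L^2$. It is uniformly $O(\varepsilon^2)$ if $|\gamma_1|\le s/2+1$, which proves part 1.
- If $|\gamma_1|=s$, use $G_rA_r=A_rG_r$ and (7). Then (8) is $O(\varepsilon\Lambda+\varepsilon^2Y)$ in $L^2$.
- If $|\gamma_1|=s+1$, then $l=1$. Write $f=\partial_j\partial^\alpha\rho$, so that $\varepsilon A_rf=(G_r\partial^\alpha\rho)_j$. By (7) the second term of (8) is $O(\varepsilon\Lambda)$ in $L^2$. We keep the first term.

Thus, for $|\alpha|=s$ and with the error measured in $L^2$,
$$\partial_j\partial^\alpha u=-\int_0^\infty r\,\pi_0(\cdot,r)\,G_r(G_r\partial^\alpha\rho)_j\,dr+O(\varepsilon\Lambda+\varepsilon^2Y),\tag{9}$$
and
$$\|u\|_{H^s}\le C(\varepsilon\Lambda+\varepsilon^2Y),\qquad\|u\|_{H^{s+1}}\le CY.\tag{10}$$

**The leading drift.** The ball $B(z,|z|)$ has centroid $z$, so
$$\theta=\log p-V\rho|z|^d+\varepsilon z\cdot\big(\nabla\log p-V|z|^d\nabla\rho\big)+O\big(\varepsilon^2(1+|z|)^{d+2}\big).$$
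This expansion may be differentiated once in $y$. Under $\pi_0$ the direction of $z$ is uniform and $E=V\rho|z|^d$ is a standard exponential variable. Hence, in $C^1$,
$$u=\frac{\varepsilon^2}{d\,(V\rho)^{2/d}}\Big(\mathbb E[E^{2/d}]\,\nabla\log p-\mathbb E[E^{1+2/d}]\,\nabla\log\rho\Big)+O(\varepsilon^3)=\varepsilon^2v[\rho]+O(\varepsilon^3).$$
From $\rho^+\circ\Psi=\rho/\det(I+\nabla u)$ and part 1 we get $\rho^+=\rho-\operatorname{div}(\rho u)+O(\varepsilon^4)$. This proves part 2.

**The highest derivatives.** For $|\alpha|=s$ the chain rule gives
$$(\partial^\alpha\rho^+)\circ\Psi=\big((I+\nabla u)^{-\top}\nabla\big)^\alpha\frac{\rho}{\det(I+\nabla u)}
=\partial^\alpha\rho-\rho\operatorname{div}\partial^\alpha u+R_\alpha .$$
Each term of $R_\alpha$ is a bounded function times $\partial^{\gamma_0}\rho\prod_{i=1}^l\partial^{\gamma_i}\nabla u$, with $l\ge1$ and $\sum_{i\ge0}|\gamma_i|=s$. Zero multi-indices are allowed here. A term with $|\gamma_i|=s$ for some $i\ge1$ contains a further factor $\nabla u$.

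At most one multi-index in a term has order above $s/2$. Bound a factor with the largest multi-index in $L^2$ and the others in $L^\infty$. Part 1 and (10) give $\|R_\alpha\|\le C(\varepsilon\Lambda+\varepsilon^2Y)$.

The kernel of $G_r$ is odd, so its adjoint is $G_r^*F=-\sum_j(G_rF_j)_j$. With $f=\partial^\alpha\rho$, equation (9) now yields
$$(\partial^\alpha\rho^+)\circ\Psi=f-\mathcal Bf+O(\varepsilon\Lambda+\varepsilon^2Y),\qquad
\mathcal Bf=\int_0^\infty a_r\,G_r^*G_rf\,dr,\tag{11}$$
where $a_r(y)=r\rho(y)^2e^{-V\rho(y)r^d}$.

**Stability of the full step.** Put $\mathcal A(f)=\int_0^\infty\!\int_{\mathbb T}a_r|G_rf|^2\,dx\,dr$. Then $\mathcal A(f)\ge c\Lambda(f)^2$. Shifting the argument of $a_r$ by a distance $\varepsilon r$ changes it by at most $C\varepsilon e^{-cr^d}$. Together with (7), this gives
$$\langle f,\mathcal Bf\rangle=\int_0^\infty\langle G_r(a_rf),G_rf\rangle\,dr=\mathcal A(f)+O(\varepsilon\Lambda Y).$$
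For every $y$, the substitution $t=V\rho(y)r^d$ shows that
$$\int_0^\infty a_r(y)\,\frac{S_r^2}{d}\,dr=\int_0^\infty te^{-t}dt=1.\tag{12}$$
By Cauchy–Schwarz and (12),
$$|\mathcal Bf(y)|^2\le\int_0^\infty a_r(y)\,\frac d{S_r}\int_{|z|=r}\Big|\frac zr\cdot G_rf(y+\varepsilon z)\Big|^2dS(z)\,dr .$$
Integrate in $y$, substitute $x=y+\varepsilon z$, and replace $a_r(y)$ by $a_r(x)$. The spherical average of $zz^\top/r^2$ is $I/d$, so
$$\|\mathcal Bf\|^2\le\mathcal A(f)+C\varepsilon\Lambda^2 .$$
It follows that $\|f-\mathcal Bf\|^2\le\|f\|^2-\mathcal A(f)+C\varepsilon\Lambda Y$. Using (11) and summing over $\alpha$,
$$\sum_{|\alpha|=s}\|(\partial^\alpha\rho^+)\circ\Psi\|^2
\le\sum_{|\alpha|=s}\|\partial^\alpha\rho\|^2-c\Lambda^2+C\varepsilon\Lambda Y+C\varepsilon^2Y^2
\le\sum_{|\alpha|=s}\|\partial^\alpha\rho\|^2+C'\varepsilon^2Y^2 .$$
Removing the composition with $\Psi$ costs a factor $1+C\varepsilon^2$. Part 2 gives $\|\rho^+\|\le\|\rho\|+C\varepsilon^2$. This proves part 3. ∎

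### 6.2 Finite schedules

Constants in this subsection may depend on the schedule.

**Lemma 7.** *In case (a) of Theorem 3, $N^{2/d}D(W_T)\to\mathcal E(\rho_T)$ in probability.*

*Proof.* Take the training sets to be initial segments of one i.i.d. sequence, and condition on that sequence. Then $Q=Q_N$ is deterministic and converges weakly to $P$.

**Finite data.** Let $\rho_0^N=\rho_0$ and $\Psi_t^N=\Psi[\varepsilon_t,\rho_t^N,Q_N]$, and let $\rho^N_{t+1}$ be the image of $\rho_t^N$ under $\Psi_t^N$. We claim that $\rho_t^N$ is continuous for large $N$, that $\rho_t^N\to\rho_t$ uniformly, and that $\Psi_t^N\to\Psi_t$ in $C^1$.

For a continuous density $\rho$, the $y$-gradient of $\rho(B(x,|x-y|))$ is
$$\frac{y-x}{|y-x|}\int_{\partial B(x,|x-y|)}\rho\,dS .$$
It is jointly continuous, including at $x=y$ because $d\ge2$. So if $\rho_t^N\to\rho_t$ uniformly, the kernels (1) and their $y$-gradients converge uniformly, under a common bound $Ce^{-c|x-y|^d}$. Weak convergence is uniform over bounded equicontinuous families, and hence $\Psi_t^N\to\Psi_t$ in $C^1$. For large $N$ the map $\Psi_t^N$ is then a diffeomorphism, and the change of variables formula gives the claim for $\rho_{t+1}^N$.

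**Finite codebooks.** Let $y_i(0)=w_i(0)$ and $y_i(t+1)=\Psi_t^N(y_i(t))$. At each time these points are i.i.d. with density $\rho_t^N$.

Call a sequence of random functions on a compact set *tight* if it is uniformly bounded in probability and asymptotically equicontinuous in probability. Outer probability is used where needed. We show by induction that
$$w_i(t)=y_i(t)+N^{-1/2}E_t(y_i(t))\quad\text{for all } i,\tag{13}$$
with $E_t$ a tight vector field on $\mathbb T$. We start from $E_0=0$.

Let $\mu$ and $\nu$ be the empirical measures of the $y_i(t)$ and the $w_i(t)$, and put $\mathbb G=\sqrt N(\mu-\rho_t^N)$. A bounded measurable VC-subgraph class is Donsker uniformly in the underlying law (van der Vaart and Wellner, 1996, Theorem 2.8.3). Consequently, for each continuous periodic $\chi$, the process $\mathbb G(\chi1_{B(x,r)})$ is tight for bounded $r$. It is $O_P(1)(1+r)^d$ uniformly in $x,r$, since the ball meets $O((1+r)^d)$ periodic cells.

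Consider $H(x,r)=\sqrt N(\nu-\rho_t^N)(B(x,r))$. Changing $r$ by $N^{-1/2}\|E_t\|_\infty$ in either direction shows that $|H|\le O_P(1)(1+r)^d$.

To see that $H$ is tight for bounded $r$, fix $\eta>0$. Take a finite continuous partition of unity $(\chi_j)$ so fine that, with probability at least $1-\eta$ for large $N$, the field $E_t$ is within $\eta$ of a vector $c_j=O_P(1)$ on the support of each $\chi_j$. On this event $\nu(B(x,r))$ lies between the two values of
$$\sum_j\mu\big(\chi_j1_{B(x-c_j/\sqrt N,\ r\pm\eta/\sqrt N)}\big).$$
Ball integrals of continuous functions are $C^1$ in center and radius. Hence, uniformly for bounded $r$,
$$H(x,r)=\mathbb G(1_{B(x,r)})-\sum_jc_j\cdot\nabla_x\int_{B(x,r)}\chi_j\rho_t+O(\eta)+o_P(1).$$
The constant in $O(\eta)$ does not depend on the partition, since $\sum_j\chi_j=1$. The first two terms are tight and $\eta$ is arbitrary, so $H$ is tight.

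The kernel (1) for $\nu$ is the kernel for $\rho_t^N$ multiplied by $\exp(-\varepsilon_t^{-d}N^{-1/2}H(x,|x-y|))$. Both kernels are at most $Ce^{-c|x-y|^d}$. Expanding to first order in the numerator and denominator of (1) shows that $R=\sqrt N(\Psi[\varepsilon_t,\nu,Q_N]-\Psi_t^N)$ is tight. Then (13) holds at time $t+1$ with
$$E_{t+1}(\Psi_t^N(y))=R\big(y+N^{-1/2}E_t(y)\big)+\nabla\Psi_t(y)E_t(y)+o_P(1),$$
and this field is tight.

**Distortion.** Let $Z=(y_i(T))_i$, and take $\chi_j,c_j$ as above for $E_T$. The covering radius of $Z$ tends to zero in probability. By (13) and tightness, for $x$ in the support of $\chi_j$,
$$\big|\operatorname{dist}(x,W_T)-\operatorname{dist}(x-c_j/\sqrt N,Z)\big|\le(\eta+o_P(1))N^{-1/2}.$$
Also $\sum_j(\chi_jp)(x+c_j/\sqrt N)=(1+o_P(1))p(x)$ uniformly. Since $\eta$ is arbitrary, Minkowski's inequality gives
$$D(W_T)^{1/2}=(1+o_P(1))D(Z)^{1/2}+o_P(N^{-1/2}).$$
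Now use $N^{-1/2}\le N^{-1/d}$ and Lemma 1. ∎

### 6.3 Geometric schedules

Here $d\ge3$, and constants may depend on the schedule. There are up to order $\log N$ passes, so we cannot afford to lose a constant factor in each. We first show that the linearized passes amplify errors at most linearly. Put
$$g(\zeta)=\int_{2z\cdot\zeta>|\zeta|^2}z\,e^{-V|z|^d}dz,\qquad
\mathcal J_hf(y)=\int\nabla g(\zeta)\,f(y+h\zeta)\,d\zeta ,$$
where $f$ is a bounded vector field. The condition $2z\cdot\zeta>|\zeta|^2$ says that $\zeta\in B(z,|z|)$.

**Lemma 8** (Products of linearized passes). *We have $|\partial^\gamma g(\zeta)|\le C_\gamma|\zeta|^{-|\gamma|}e^{-|\zeta|}$. Moreover, for all $h>0$ and $m\ge1$,*
$$\Big\|\prod_{j<m}(I-\mathcal J_{h\beta^j})\Big\|_{L^\infty\to L^\infty}\le1+C_\beta m .$$

*Proof.* We can write $g(\zeta)=\psi(|\zeta|)\zeta/|\zeta|$, where
$$\psi(t)=t^{d+1}\int_{z_1>1/2}z_1e^{-Vt^d|z|^d}dz .$$
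Applying $(t\partial_t)^j$ and undoing the scaling gives the integral of $z_1e^{-V|z|^d}$ times a polynomial in $|z|^d$ over $\{z_1>t/2\}$. This is $O(e^{-t})$, which proves the first claim.

By scaling we may take $h=1$. Let $\hat J(\xi)$ be the symbol of $\mathcal J_1$. Integration by parts and Fubini's theorem give
$$\mathcal J_1=\int_0^\infty re^{-Vr^d}G_rG_r^*\,dr,$$
with $\varepsilon=1$ in $G_r$. By Cauchy–Schwarz the symbol of $G_r$ has norm at most $S_r/\sqrt d$. So (12) gives $0\preceq\hat J\preceq I$.

The symbol $\hat J$ is smooth and vanishes at zero. For $|\alpha|=|\gamma|+1$, the function $\partial^\alpha(\zeta^\gamma\nabla g)$ is $O(|\zeta|^{-2})$ near zero, and is integrable because $d\ge3$. Therefore
$$|\xi|^{|\gamma|}\,|\partial^\gamma\hat J(\xi)|\le C_\gamma\min(|\xi|,|\xi|^{-1}).$$
Let $\Pi(\xi)=\prod_{j<m}(I-\hat J(\beta^j\xi))$ and $\Sigma(t)=\sum_{j<m}\min(\beta^jt,(\beta^jt)^{-1})$. Every factor of $\Pi$ has norm at most one, and $\Sigma\le C_\beta$. Leibniz's rule gives
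$$|\xi|^{|\gamma|}\,|\partial^\gamma(\Pi-I)(\xi)|\le C_\beta\Sigma(|\xi|),\qquad|\gamma|\le d+1.$$
Split $\Pi-I$ by a smooth dyadic partition of unity. After rescaling and $d+1$ integrations by parts, the piece at $|\xi|\approx2^l$ has a kernel with $L^1$ norm at most $C_\beta\Sigma(2^l)$. Finally, $\sum_{l\in\mathbb Z}\Sigma(2^l)\le Cm$. ∎

Now let $y_i(0)=w_i(0)$ and $y_i(t+1)=\Psi_t(y_i(t))$, so that the $y_i(t)$ are i.i.d. with density $\rho_t$. Write $e_i(t)=w_i(t)-y_i(t)$ and $|e(t)|=\max_i|e_i(t)|$, and put
$$\ell=\Big(\frac{\log N}{N}\Big)^{1/d},\qquad
\sigma_t=\varepsilon_t\Big(\frac{\log N}{\lambda_t}\Big)^{1/2}=\ell\,(\ell/\varepsilon_t)^{d/2-1},\qquad
\eta_t=\varepsilon_t+\ell/\varepsilon_t .$$
For $t\le T$ we have $\ell/\varepsilon_t\le(\log N)^{-3/d}$.

**Lemma 9.** *In case (b) of Theorem 3, with probability tending to one, $|e(t)|\le C\sigma_t$ for all $t\le T$. In particular*
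$$|e(T)|\le CN^{-1/d}(\log N)^{4/d-3/2}=o(N^{-1/d}).$$

*Proof.* We omit the index $t$ when considering one pass. Let $\mu$ and $\nu$ be the empirical measures of the $y_i$ and the $w_i$. For $x=y+\varepsilon z$ write $F(y,z)=\varepsilon^{-d}\rho(B(x,\varepsilon|z|))$.

**A good event.** For $d\ge3$ and a density on a cube that is bounded above and below, the $\infty$-transportation distance to its empirical measure is $O(\ell)$ with probability tending to one (García Trillos and Slepčev, 2015). Thus $\mathbb T$ has a partition into sets $U_i\subset B(y_i(0),C\ell)$ of $\rho_0$-mass $1/N$. The compositions of the $\Psi_t$ are uniformly Lipschitz. The images $U_i(t)$ therefore lie in $B(y_i(t),C\ell)$ and have $\rho_t$-mass $1/N$.

We may also assume that, for all $t\le T$ and all $x,y,\zeta,r$,
$$\varepsilon^{-d}\big|(\mu-\rho)(B(x,\varepsilon r))\big|+\varepsilon^{-d}\big|(Q-P)(B(x,\varepsilon r))\big|\le C(1+r)^d\sigma/\varepsilon,\tag{14}$$
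$$\varepsilon^{-d}\Big|\int_{2z\cdot\zeta>|\zeta|^2}(1,z)\,e^{-F(y,z)}\,(Q-P)(dx)\Big|\le Ce^{-|\zeta|}\sigma/\varepsilon,\tag{15}$$
and that the left side of (15), taken over all of $\mathbb R^d$, is at most $C\sigma/\varepsilon$.

To see this, periodize the integrands and divide them by $(1+r)^d$ or $e^{-|\zeta|}$. The resulting functions are bounded and have second moment $O(\varepsilon^d)$. A grid in the parameters covers them by $N^{O(1)}$ brackets of $L^1$ size $N^{-2}$; for $r$ or $|\zeta|$ beyond a power of $N$ they are that close to constants. Bernstein's inequality and a union bound over the brackets and the $O(\log N)$ passes give deviations $C(\varepsilon^d\log N/N)^{1/2}$, as claimed.

**Linearizing one pass.** Suppose $|e|\le\ell$, and let $\hat\Psi=\Psi[\varepsilon,\nu,Q]$. With $y'=y+\varepsilon\zeta$, put
$$\delta F(y,z)=\varepsilon^{-d}(\nu-\rho)(B(x,\varepsilon|z|))=\varepsilon^{-d}\int 1\{2z\cdot\zeta>|\zeta|^2\}\,(\nu-\rho)(dy').$$
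Changing the radius by $|e|$ in (14) gives $|\delta F|\le C(1+|z|)^d(\sigma+|e|)/\varepsilon$. The factor $(\sigma+|e|)/\varepsilon$ is uniformly small. The kernel of $\hat\Psi$ is therefore
$$e^{-F}(1-\delta F)+O\big(\varepsilon^{-2}(\sigma+|e|)^2e^{-c|z|^d}\big).$$
The remainder affects $\hat\Psi$ by $O(\sigma+\eta|e|)$. Since $\varepsilon^{-d}\int e^{-|\zeta|}(\nu+\rho)(dy')\le C$, Fubini's theorem and (15) let us replace $Q$ by $P$ in the main term at a cost $O(\sigma)$. Expanding the quotient (1), and using $\pi=\pi_0+O(\varepsilon e^{-c|z|^d})$, we obtain
$$\hat\Psi(y)-\Psi(y)=-\varepsilon\int z\,\pi_0(y,|z|)\,\delta F(y,z)\,dz+O(\sigma+\eta|e|).$$
By (14), replacing $\nu-\rho$ by $\nu-\mu$ in $\delta F$ costs another $O(\sigma)$. With $h=\varepsilon\rho(y)^{-1/d}$, this gives
$$\hat\Psi(y)-\Psi(y)=-\frac h\lambda\sum_j\Big[g\Big(\frac{w_j-y}h\Big)-g\Big(\frac{y_j-y}h\Big)\Big]+O(\sigma+\eta|e|),\tag{16}$$
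where the sum includes periodic translates.

Let $\tilde e_t$ be the field equal to $e_j(t)$ on $U_j(t)$. We compare the main term of (16) with $-\mathcal J_h\tilde e_t(y)$. For a large constant $C'$, only $O(\log N)$ indices have $|y_j-y|\le C'\ell$, by the mass and size of the cells. They contribute $O(\varepsilon\log N/\lambda)=O(\sigma)$ to (16), and their cells contribute $O(|e|\ell/\varepsilon)$ to $\mathcal J_h\tilde e_t(y)$. For any other $j$ and any $y+h\zeta\in U_j(t)$, the bracket in (16) equals
$$h^{-1}\nabla g(\zeta)e_j+O\big(h^{-2}\ell\,|e|\,|\zeta|^{-2}e^{-|\zeta|/2}\big).$$
Average this over the cell with respect to $\rho$, and sum over $j$. The error is integrable, and $\rho(y+h\zeta)=\rho(y)+O(\varepsilon|\zeta|)$. Hence the right side of (16) is $-\mathcal J_h\tilde e_t(y)+O(\sigma+\eta|e|)$.

Apply this at $y=w_i$, and note that $\Psi(w_i)-\Psi(y_i)=e_i+O(\varepsilon^2|e|)$. Moving $y$ to any point of $U_i(t)$ costs $O(\eta|e|)$, by the derivative bounds of Lemma 8. So for every $y$,
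$$\tilde e_{t+1}(\Psi_t(y))=(I-\mathcal J_h)\tilde e_t(y)+O(\sigma_t+\eta_t|e(t)|),\qquad h=\varepsilon_t\rho_t(y)^{-1/d}.\tag{17}$$
In particular,
$$|e(t+1)|\le C(|e(t)|+\sigma_t).\tag{18}$$

**Blocks of passes.** The noise level grows geometrically: $\sigma_{t+m}=\beta^{-m(d/2-1)}\sigma_t$. Fix $m$ so large that
$$2+C_\beta m\le\tfrac12\beta^{-m(d/2-1)} .$$
Constants may now depend on $m$. Fix $t\le T-m$ and a point $y^\circ$. Put $h^\circ=\varepsilon_t\rho_t(y^\circ)^{-1/d}$ and
$$f_j=\tilde e_{t+j}\circ\Psi_{t+j-1}\circ\dots\circ\Psi_t,\qquad 0\le j\le m .$$
These compositions are within $O(\varepsilon_t^2)$ of the identity in $C^1$. Changing variables through them in (17) alters the kernel by $O(\varepsilon_t^2)$ in $L^1$. Replacing $h$ by $h^\circ\beta^j$ alters it by $O(\varepsilon_t^2+|y-y^\circ|)$. Both statements follow from the derivative bounds of Lemma 8. With (18), we get
$$f_{j+1}(y)=(I-\mathcal J_{h^\circ\beta^j})f_j(y)+O\Big(\sigma_t+(\eta_t+|y-y^\circ|)(|e(t)|+\sigma_t)\Big).$$
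Iterate this $m$ times and evaluate at $y^\circ$. The products of operators that occur are convolutions with measures of total variation $O(1)$ and first absolute moment $O(\varepsilon_t)$. Since $y^\circ$ is arbitrary, Lemma 8 gives
$$|e(t+m)|\le(1+C_\beta m+C\eta_t)\,|e(t)|+C\sigma_t .$$
There is a fixed $t_1$ such that $C\eta_t\le1$ for $t_1\le t\le T$ and large $N$. For such $t$,
$$\frac{|e(t+m)|}{\sigma_{t+m}}\le\frac12\,\frac{|e(t)|}{\sigma_t}+C .$$
Start from $e(0)=0$, and use (18) before time $t_1$ and within each block. This gives $|e(t)|\le C\sigma_t$ with a single constant. Since $\max_{t\le T}\sigma_t/\ell\to0$, the provisional assumption $|e(t)|\le\ell$ is maintained inductively for large $N$. ∎

### 6.4 Proof of Lemma 1

For part 1, let $X_N(x)=N^{1/d}\operatorname{dist}(x,W_N)$. The probability that a ball is empty gives
$$\Pr(X_N(x)>r)\to e^{-V\rho(x)r^d},\qquad \Pr(X_N(x)>r)\le e^{-cr^d}.$$
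Applied to two disjoint balls, it shows that $X_N(x)$ and $X_N(x')$ are asymptotically independent for $x\ne x'$. The limit law has second moment $\Gamma(1+2/d)(V\rho(x))^{-2/d}$. By dominated convergence, the first two moments of $\int X_N^2\,p$ tend to $\mathcal E(\rho)$ and $\mathcal E(\rho)^2$.

For parts 2 and 3, let $r(x)=(NV\rho(x))^{-1/d}$. Every codebook satisfies
$$\operatorname{dist}(x,W)^2\ge r(x)^2-\sum_i\big(r(x)^2-\operatorname{dist}(x,w_i)^2\big)_+ .$$
Integrate against $p$. Use the uniform continuity of $p$ and $\rho$, and the identity $\int(r^2-|z|^2)_+dz=2Vr^{d+2}/(d+2)$. Uniformly over codebooks, with $\nu$ the empirical measure of $W$,
$$N^{2/d}D(W)\ge V^{-2/d}\Big(\int p\rho^{-2/d}-\frac2{d+2}\int p\rho^{-1-2/d}\,d\nu\Big)-o(1).$$
If $\nu\to\rho$ weakly, the right side tends to $\mathcal E(\rho)/\Gamma_d$. If $\rho=\rho_*$, then $p\rho^{-1-2/d}$ is constant, and the same limit holds for every choice of $\nu$. ∎
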